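# An Interior-Point Method with Iteration Bounds Polylogarithmic in the Handicap for the Cartesian $P_*(\kappa)$-SCLCP with a Fixed Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a large-update interior-point method for the Cartesian $P_*(\kappa)$ linear complementarity problem over a product of $N$ symmetric cones of total rank $r$. It is given $\kappa$ and a strictly feasible, roughly centered starting point with barrier parameter $1$. In exact arithmetic it reaches gap $\varepsilon$ in $O\big(\Phi\sqrt r\log\frac{(2+\kappa)r}{\varepsilon}\big)$ iterations, where

$$\Phi=\min\Big\{1+\kappa,\ \big(CN^7\log((2+\kappa)r)\big)^{\max\{N-2,0\}}\Big\}$$

and $C$ is an absolute constant. For every fixed $N$, whatever the sizes of the blocks, the polynomial dependence on $\kappa$ in earlier bounds thus becomes polylogarithmic. When $N$ is large, the bound falls back to the known linear dependence on $\kappa$.

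**Key words:** interior-point methods, linear complementarity problem, Cartesian $P_*(\kappa)$-property, handicap, Euclidean Jordan algebras, ellipsoid method

**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Consider Euclidean Jordan algebras (EJAs) $\mathcal V_1,\dots,\mathcal V_N$ of ranks $r_1,\dots,r_N$. We call them blocks and do not require them to be simple. Their product $\mathcal V$ has dimension $n$, rank $r=\sum_j r_j$ and cone of squares $\mathcal K$. For a linear map $\mathcal A:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for

$$x\in\mathcal K,\qquad s=\mathcal Ax+q\in\mathcal K,\qquad \langle x,s\rangle=0 .$$

The map $\mathcal A$ has the Cartesian $P_*(\kappa)$-property, where $\kappa\ge0$, if every $x\in\mathcal V$ satisfies

$$(1+4\kappa)\sum_{j\in I_+(x)}\langle x^{(j)},(\mathcal Ax)^{(j)}\rangle+\sum_{j\in I_-(x)}\langle x^{(j)},(\mathcal Ax)^{(j)}\rangle\ge0 .$$

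Here $I_+(x)$ and $I_-(x)$ index the positive and the negative terms. The least such $\kappa$ is the handicap of $\mathcal A$.

Interior-point methods (IPMs) for $P_*(\kappa)$-matrices go back to Kojima et al. [12]. Luo and Xiu [14] carried them over to symmetric cones; see also [13, 20]. With a trigonometric kernel function, Cai, Li, El Ghami, Steihaug and Wang [4] obtained the bounds

$$O\Big((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon\Big)\quad\text{and}\quad O\Big((1+2\kappa)\sqrt r\log\frac r\varepsilon\Big)\tag{1.1}$$

for large and small updates.

Two recent papers reduce the influence of $\kappa$ for the standard LCP. Ma, Végh and Vladu [15] decrease the gap by a constant factor in $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ iterations, and they point to logarithmic dependence as a further goal. E.-Nagy and Végh [6] replace $\kappa$ by the least handicap attainable by rescaling rows. To our knowledge, all earlier bounds grow like a power of the handicap or of its rescaled version, even for three blocks.

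In this paper we show that polylogarithmic dependence is attainable for every fixed $N$. Let $(x^0,s^0)$ be strictly feasible, let $\mu^0=\langle x^0,s^0\rangle/r$, and let $v^0$ be the scaled point defined in (4.1). Throughout we write

$$\Gamma:=\max\{16,\ r,\ 1+4\kappa,\ 1/\lambda_{\min}(v^0)\},\qquad m:=\max\{N-2,0\}.\tag{1.2}$$

For known $\kappa$ and in exact arithmetic, our method needs

$$O\Big(\min\big\{1+\kappa,\ (CN^7\log\Gamma)^m\big\}\,\sqrt r\,\log\frac{\Gamma r\mu^0}{\varepsilon}\Big)\tag{1.3}$$

iterations (Theorem 5.4). We call the start roughly centered if $1/\lambda_{\min}(v^0)$ is polynomially bounded in $r$. The starting points used in [4] are of this kind. For such a start $\log\Gamma=O(\log((2+\kappa)r))$.

The first term of the minimum only recovers the known dependence on $\kappa$. The second term is the new result. It also applies to a standard LCP whose matrix has the Cartesian property for a partition of the variables into few groups. It gives no gain for general sufficient matrices, where $N=n$.

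The method does not use a kernel function. We weight the blocks and add a correction of rank $O(N^3)$ in each of $N-2$ blocks, which makes the regularized problem monotone. We then remove the corrections one block at a time. Each removal is a monotone problem of small dimension, and the ellipsoid method solves it.

Several ingredients have precedents.

- For $N=2$, a monotone weighting exists by the results of Dines [5] and Yuan [21].
- Links between systems of quadratic inequalities and the inertia of their linear combinations were developed by topological means by Agrachev; see [1]. We give an elementary algorithmic argument suited to our purpose.
- An ellipsoid search over row weights is used in [6].
- Adding a multiple of a projection to obtain monotonicity is Rockafellar's elicitation [18].
- Nested searches [9, 19] and ellipsoid methods [11] are known tools for computing fixed points of contractions.
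- Our innermost routine adapts the path-following scheme for monotone operators in [17, Chapter 7]. Logarithmic dependence on barrier weights appears in [2].

Section 2 collects the tools we cite. Section 3 constructs the low-rank correction. Section 4 describes the algorithm, Section 5 proves (1.3), and Section 6 closes with some remarks.

## 2 Preliminaries

We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Both its norm and the induced operator norm are written $\|\cdot\|$. The identity element is $e$, and $P(x)$ is the quadratic representation. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{int}\mathcal K$. Each $\mathcal V_j$ is regarded as a subspace of $\mathcal V$.

**Lemma 2.1** ([7, 8]). *Let $a,x\succ0$.*

1. *The map $P(a)$ is block diagonal, self-adjoint and positive definite, and it maps $\mathcal K$ onto $\mathcal K$. Moreover, $P(a)^{-1}=P(a^{-1})$, $(P(a)x)^{-1}=P(a)^{-1}x^{-1}$ and $\|P(a)^{-1}\|=\lambda_{\min}(a)^{-2}$.*
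2. *If $a\preceq x$, then $x^{-1}\preceq a^{-1}$.*
3. *The function $-\log\det x$ is standard self-concordant, with gradient $-x^{-1}$ and Hessian $P(x)^{-1}$.*

Standard self-concordance is preserved by sums, by affine substitutions and by factors at least $1$. The next estimate follows by integrating the Hessian inequality in [17, Theorem 2.1.1].

**Lemma 2.2.** *Let $F$ be standard self-concordant with positive definite Hessian, and let $F$ tend to infinity at the boundary of its domain. Write $\|\cdot\|_x$ for the norm given by $\nabla^2F(x)$ and $\|\cdot\|_x^*$ for its dual. If $\|d\|_x<1$, then $x+d$ lies in the domain and*

$$\|\nabla F(x+d)-\nabla F(x)-\nabla^2F(x)d\|^*_{x+d}\le\Big(\frac{\|d\|_x}{1-\|d\|_x}\Big)^2 .$$

A step of the ellipsoid method in dimension $k$ takes the current center $y$ and a vector $g\ne0$. It encloses the part of the ellipsoid that satisfies the cut $\langle g,y'-y\rangle\le0$ in a new ellipsoid. The volume is multiplied by at most $\exp(-1/(2k+2))$ [10]. For $k=1$ this is bisection. Comparing volumes gives the following lemma.

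**Lemma 2.3.** *Start the ellipsoid method from a ball of radius $\varrho_0$. If some ball of radius $\varrho$ inside it satisfies all the cuts made, then at most $2k(k+1)\log(\varrho_0/\varrho)$ cuts have been made.*

**Lemma 2.4.**

1. (Helly) *A finite family of convex sets in $\mathbf R^N$ with empty intersection has a subfamily of at most $N+1$ sets with empty intersection.*
2. (Lovász; see [3]) *Given $N+1$ such families, one can choose one set from each so that the chosen sets have empty intersection.*
3. (Dines [5]) *The image of a real vector space under a pair of quadratic forms is a convex cone in $\mathbf R^2$.*

For $w\in\mathbf R^N$, let $W$ be the map that multiplies block $j$ by $w_j$. The map $W'$ is defined from $w'$ in the same way. We write $\mathcal M\in\mathcal P(\chi,\nu)$ if

$$\text{for every }x\in\mathcal V\text{ there is }w\in[1,\chi]^N\text{ with }\langle Wx,\mathcal Mx\rangle\ge\nu\|x\|^2 .$$

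The best choice of $w$ puts weight $\chi$ on the positive terms and weight $1$ on the others. Hence the Cartesian $P_*(\kappa)$-property is the same as membership in $\mathcal P(1+4\kappa,0)$. We put $\Omega:=[1,\Gamma]^N$.

A *test* diagonalizes, by congruence, a quadratic form on a subspace of $\mathcal V$. It either confirms that the form is positive semidefinite or returns a unit vector on which the form is negative. An *iteration* is one test or one Newton step. In both cases the work is a factorization of a matrix of order at most $n$.

## 3 The Low-Rank Correction and its Properties

In this section we fix $\bar{\mathcal A}\in\mathcal P(1+4\kappa,0)$ and set

$$\sigma:=\Gamma^{-1},\qquad \eta:=\Gamma^{-11},\qquad \gamma:=\Gamma^{-13},\qquad \beta:=\Gamma^{38}.$$

The norm of $\bar{\mathcal A}$ may be arbitrarily large, so we first regularize it.

**Lemma 3.1.** *The maps*

$$Y:=\bar{\mathcal A}(I+\eta\bar{\mathcal A})^{-1},\qquad \mathcal B:=Y+\eta I$$

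*are well defined and have norm at most $\Gamma^{12}$. Furthermore, $Y\in\mathcal P(1+4\kappa,0)$ and $\mathcal B\in\mathcal P(1+4\kappa,\eta)$.*

*Proof.* Let $x=d+\eta\bar{\mathcal A}d$, and choose $w\in[1,1+4\kappa]^N$ with $\langle Wd,\bar{\mathcal A}d\rangle\ge0$. Then

$$\|d\|^2+\eta^2\|\bar{\mathcal A}d\|^2\le\langle Wx,x\rangle\le\Gamma\|x\|^2 .$$

So $I+\eta\bar{\mathcal A}$ is invertible and $\|Y\|\le\sqrt\Gamma/\eta$, which gives both norm bounds. Since $Yx=\bar{\mathcal A}d$, we have

$$\langle Wx,Yx\rangle=\langle Wd,\bar{\mathcal A}d\rangle+\eta\langle W\bar{\mathcal A}d,\bar{\mathcal A}d\rangle\ge0 .$$

The two memberships follow. $\square$

Let $b_j(x):=\langle x^{(j)},(Yx)^{(j)}\rangle$, and let $b_j(x,z)$ be the associated symmetric bilinear form. Define

$$b_w(x):=\sum_jw_jb_j(x)=\langle Wx,Yx\rangle,\qquad H_w(x):=b_w(x)+\frac\eta2\|x\|^2 .$$

By Lemma 3.1,

$$\max_{w\in\Omega}b_w(x)\ge0,\qquad |b_w(x)-b_{w'}(x)|\le\Gamma^{12}\|w-w'\|_\infty\|x\|^2 .\tag{3.1}$$

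For $N\ge2$, let $\mathcal F:=\mathcal V_{N-1}\times\mathcal V_N$. These two blocks will need no correction. The quadratic forms $b_1,\dots,b_{N-2}$ vanish on $\mathcal F$.

**Lemma 3.2.** *Let $N\ge2$. Some $w\in\Omega$ makes $b_w$ nonnegative on $\mathcal F$. Moreover, $O(\log\Gamma)$ tests produce a set $E\subset\mathcal F$ of at most two unit vectors with the following property. If $w\in\Omega$ and $b_w(z)\ge-\gamma$ for all $z\in E$, then $H_w$ is positive definite on $\mathcal F$.*

*Proof.* Consider the convex hull of the pairs $(b_{N-1}(z),b_N(z))$, where $z$ ranges over the unit vectors of $\mathcal F$. By Lemma 2.4(3), each of its points is attained at some vector of $\mathcal F$. The first claim now follows from (3.1) and the minimax theorem.

For $\rho\in[1/\Gamma,\Gamma]$, put

$$\ell_z(\rho):=\rho b_{N-1}(z)+b_N(z),\qquad \phi(\rho):=\min_{z\in\mathcal F,\ \|z\|=1}\ell_z(\rho).$$

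The function $\phi$ is concave and $\Gamma^{12}$-Lipschitz. By the first claim, $J:=\{\rho:\phi(\rho)\ge-\gamma\}$ is a nonempty closed interval.

A test at $\rho$ either shows that $\rho\in J$ or gives a unit vector $z$ with $\ell_z(\rho)<-\gamma$. In the second case, since $\ell_z\ge-\gamma$ on $J$, the slope of $\ell_z$ tells on which side of $J$ the point $\rho$ lies. Therefore, unless $\Gamma\in J$, bisection finds a point to the right of $J$ and within $\Gamma^{-25}$ of $J$, together with such a vector $z$. We put this vector in $E$. We do the same on the left unless $1/\Gamma\in J$.

Let $w$ be as in the statement, and let $\rho=w_{N-1}/w_N$. For $z\in E$ we have $\ell_z(\rho)=b_w(z)/w_N\ge-\gamma$. Hence $\rho$ lies within $\Gamma^{-25}$ of $J$, and so $\phi(\rho)\ge-2\gamma$. Thus $b_w(x)\ge-2\Gamma\gamma\|x\|^2$ on $\mathcal F$. Since $2\Gamma\gamma<\eta/2$, the form $H_w$ is positive definite there. $\square$

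In (3.1) the weights depend on $x$. The next lemma finds a single choice of weights that works, up to the term $\frac\eta2\|x\|^2$, on a subspace of small codimension.

**Lemma 3.3.** *Let $N\ge2$. With $O(N^3\log\Gamma)$ tests one can find $w\in\Omega$ such that $H_w$ is positive definite on $\mathcal F$ and has at most $2N^3$ negative eigenvalues.*

*Proof.* Take $E$ from Lemma 3.2. By that lemma, the set

$$\Omega':=\{w\in\Omega:b_w(z)\ge0\text{ for all }z\in E\}$$

is nonempty. Put $C(z):=\{w\in\Omega':b_w(z)\ge0\}$ and

$$S_0:=\{x:b_j(x,z)=0\text{ for all }j\text{ and all }z\in E\}.$$

We perform rounds $i=0,1,\dots,N$. Round $i$ runs the ellipsoid method in $\mathbf R^N$, starting from the ball of radius $\Gamma^2$ about the origin. This ball contains $\Omega$ because $N\le r\le\Gamma$. At the center $w$ we apply the first applicable rule.

- If $w\notin\Omega$, cut along a violated constraint of $\Omega$.
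- If $b_w(z)<-\gamma$ for some $z\in E$, keep the half-space $\{w':b_{w'}(z)\ge b_w(z)\}$.
- Otherwise test $H_w$ on $S_i$. If it is positive semidefinite, return $w$. If not, record the unit vector $z\in S_i$ given by the test and keep $\{w':b_{w'}(z)\ge b_w(z)\}$. Here too $b_w(z)<-\gamma$.

The round fails once it has made more than $2N(N+1)\log(2\Gamma^{27})$ cuts.

Suppose round $i$ fails. We claim that no $w^*\in\Omega'$ lies in $C(z)$ for all the vectors $z$ recorded in that round. If there were such a $w^*$, then by (3.1) every $w'\in\Omega$ with $\|w'-w^*\|_\infty\le\Gamma^{-25}$ would satisfy $b_{w'}(z)\ge-\gamma$ for each cutting vector $z$. These points would satisfy all cuts. They include a ball of radius $\Gamma^{-25}/2$, which contradicts Lemma 2.3.

By Helly's theorem, there is a set $E_i$ of at most $N+1$ recorded vectors with $\bigcap_{z\in E_i}C(z)=\emptyset$. It can be read from an optimal basis of the linear program

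$$\max\{\tau:\ w\in\Omega',\ b_w(z)\ge\tau\text{ for all recorded }z\}.\tag{3.2}$$

We continue with

$$S_{i+1}:=\{x\in S_i:b_j(x,z)=0\text{ for all }j\text{ and all }z\in E_i\}.$$

Now suppose that all $N+1$ rounds fail. Lemma 2.4(2) gives vectors $z_i\in E_i$ with $\bigcap_iC(z_i)=\emptyset$. By the minimax theorem, there are nonnegative numbers $\alpha_z$ and $\alpha_i$ such that

$$\sum_{z\in E}\alpha_zb_w(z)+\sum_{i=0}^N\alpha_ib_w(z_i)<0\qquad\text{for all }w\in\Omega .$$

Lemma 2.4(3), applied on the span of $E$, gives a vector $z'$ in that span with $b_j(z')=\sum_{z\in E}\alpha_zb_j(z)$ for all $j$. By construction, $z',z_0,\dots,z_N$ are pairwise orthogonal with respect to every $b_j$. Hence $x=z'+\sum_i\sqrt{\alpha_i}\,z_i$ satisfies $b_w(x)<0$ for all $w\in\Omega$. This contradicts (3.1).

So some round $i\le N$ returns a vector $w$. The form $H_w$ is positive definite on $\mathcal F$ by Lemma 3.2. It is positive semidefinite on $S_i$, whose codimension is at most $2N+N^2(N+1)\le2N^3$. $\square$

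**Theorem 3.4.** *With $O(N^3\log\Gamma)$ tests one can find $w\in\Omega$ and subspaces $U_j\subseteq\mathcal V_j$, $1\le j\le m$, each of dimension at most $2N^3$, such that*

$$\langle Wx,(\mathcal B+\beta\Pi)x\rangle\ge\frac\eta4\|x\|^2\qquad\text{for all }x\in\mathcal V .\tag{3.3}$$

*Here $\Pi=\Pi_1+\dots+\Pi_m$, and $\Pi_j$ is the orthogonal projection onto $U_j$.*

*Proof.* If $N=1$, then $Y$ is monotone and we take $w=1$. For $N\ge2$, take $w$ from Lemma 3.3 and write $H=H_w$.

Since $H$ is positive definite on $\mathcal F$, the space $\mathcal V$ is the direct sum of $\mathcal F$ and its $H$-orthogonal complement. Diagonalize $H$ on this complement. Let $Z$ be spanned by $\mathcal F$ and the basis vectors on which $H$ is nonnegative. Then $H\ge0$ on $Z$. By Sylvester's law of inertia, the ordinary orthogonal complement $Z^\perp$ has dimension at most $2N^3$.

The vectors of $Z^\perp$ vanish in the last two blocks. Let $U_j$ be the projection of $Z^\perp$ onto $\mathcal V_j$. Then $Z^\perp\subseteq U_1+\dots+U_m$, so $x-\Pi x\in Z$ for every $x$.

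The bilinear form of $H$ has norm at most $\Gamma^{3/2}/\eta+\eta/2\le\Gamma^{13}$. From $H(x-\Pi x)\ge0$ we obtain

$$H(x)\ge2H(x,\Pi x)-H(\Pi x)\ge-3\Gamma^{13}\|x\|\,\|\Pi x\|\ge-\frac\eta4\|x\|^2-9\Gamma^{37}\|\Pi x\|^2 .$$

The left side of (3.3) is at least $H(x)+\frac\eta2\|x\|^2+\beta\|\Pi x\|^2$. Since $\beta\ge9\Gamma^{37}$, the inequality follows. $\square$

For $0\le\ell\le m$ and $x\succ0$, define

$$G_\ell(x):=\mathcal Bx+\beta\sum_{j=\ell+1}^m\Pi_jx-\sigma x^{-1}.$$

Thus $G_0$ contains the whole correction, and $G_m(x)=\mathcal Bx-\sigma x^{-1}$ contains none of it.

**Lemma 3.5.** *For all $x,x'\succ0$ there is $w'\in\Omega$ with*

$$\langle W'(x-x'),G_\ell(x)-G_\ell(x')\rangle\ge\eta\|x-x'\|^2 .\tag{3.4}$$

*Consequently*

$$\|x-x'\|\le\Gamma^{12}\|G_\ell(x)-G_\ell(x')\| ,\tag{3.5}$$

*and $G_\ell$ is a bijection from $\operatorname{int}\mathcal K$ onto $\mathcal V$.*

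*Proof.* Choose $w'$ for $\mathcal B$ and the vector $x-x'$ by Lemma 3.1. The other terms of $G_\ell$ act blockwise and are monotone in each block, so their contribution is nonnegative. This proves (3.4), and (3.5) follows from the Cauchy–Schwarz inequality.

By (3.5), $G_\ell$ is injective and its derivative is nonsingular, so its image is open. Suppose that $G_\ell(x_k)$ converges. Then $x_k$ converges by (3.5), and the definition of $G_\ell$ shows that $x_k^{-1}$ is bounded. The limit of $x_k$ therefore lies in $\operatorname{int}\mathcal K$. So the image is also closed, and it equals $\mathcal V$. $\square$

## 4 A Large-Update IPM for the Cartesian $P_*(\kappa)$-SCLCP

Let $(x,s)$ be strictly feasible and let $\mu>0$. The Nesterov–Todd scaling point is the unique $p\succ0$ with $P(p)s=x$. With $D:=P(p^{1/2})$ we set

$$v:=\frac{D^{-1}x}{\sqrt\mu}=\frac{Ds}{\sqrt\mu},\qquad \bar{\mathcal A}:=D\mathcal AD .\tag{4.1}$$

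Since $D$ is block diagonal and self-adjoint, $\bar{\mathcal A}\in\mathcal P(1+4\kappa,0)$. Hence Section 3 applies.

An outer iteration replaces $\mu$ by $\sigma\mu$. The barrier update parameter is therefore $\theta=1-\sigma\ge15/16$. In scaled variables, the new center solves $v+\bar{\mathcal A}(z-v)=\sigma z^{-1}$. We replace $\bar{\mathcal A}$ by $\mathcal B$ and solve

$$G_m(z)=\mathcal Bv-v\tag{4.2}$$

approximately. Two procedures are used for this.

**Procedure NEWTON$(\mathcal M,c,\omega,\chi,\Theta)$.** Put $\bar x:=2\Theta^4e-x$. On the set where $x\succ0$ and $\bar x\succ0$, define

$$f(x):=-\sum_j\omega_j\log\det x^{(j)},\qquad h(x):=-\log\det x-\log\det\bar x,$$

$$R(x):=\mathcal Mx-c+\nabla f(x),\qquad R_t(x):=\frac{R(x)}t+\nabla h(x).$$

Start from $x=\Theta^4e$ and $t=\Theta^{12}$, and let $\alpha=1/(16\chi\sqrt r)$. While $t>\Theta^{-20}$, replace $t$ by $t/(1+\alpha)$ and take one full Newton step for the equation $R_t(x)=0$. Then return $x$.

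**Procedure SOLVE$_\ell(c,\Delta)$.** This procedure seeks $x\succ0$ with $\|G_\ell(x)-c\|\le1/\Delta$. It uses the weights and subspaces of Theorem 3.4.

If $\ell=0$, return NEWTON$(W(\mathcal B+\beta\Pi),\,Wc,\,\sigma w,\,1,\,\Gamma\Delta)$. If $\ell\ge1$ and $U_\ell=\{0\}$, return SOLVE$_{\ell-1}(c,\Delta)$.

Otherwise run the ellipsoid method in $U_\ell$, starting from the ball of radius $\Gamma^{51}\Delta$ about the origin. At the center $y$, proceed as follows.

- If $\|y\|>\Gamma^{51}\Delta$, cut with $g=y$.
- Otherwise compute $x=\text{SOLVE}_{\ell-1}(c+y,\Gamma^{52}\Delta)$. If $\|G_\ell(x)-c\|\le1/\Delta$, return $x$. If not, cut with $g=y-\beta\Pi_\ell x$.

Figure 1 shows the complete algorithm. It has a nested variant and a direct variant. We use the one with the smaller bound in Theorem 5.4.

> **Input:** $\kappa$, an accuracy $\varepsilon>0$, and a strictly feasible pair $(x^0,s^0)$.
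>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$ and compute $\Gamma$ from (1.2).
>
> **While** $2r\mu>\varepsilon$:
>
> 1. Compute $D$, $v$, $\bar{\mathcal A}$, $\mathcal B$ and $c:=\mathcal Bv-v$.
> 2. *Nested variant:* apply Theorem 3.4 and set $z:=\text{SOLVE}_m(c,\Gamma^{40})$.
>    *Direct variant:* set $z:=\text{NEWTON}(\mathcal B,c,(\sigma,\dots,\sigma),1+4\kappa,\Gamma^{40})$.
> 3. Set $d:=(I+\eta\bar{\mathcal A})^{-1}(z-v)$.
> 4. Set $x:=x+\sqrt\mu\,Dd$, then $s:=\mathcal Ax+q$ and $\mu:=\sigma\mu$.

Figure 1: Large-update IPM for the Cartesian $P_*(\kappa)$-SCLCP

## 5 Analysis and Complexity of the Algorithm

### 5.1 The Newton procedure

**Lemma 5.1.** *Let $\chi\ge1$ and $\Theta\ge\max\{16,r,\chi\}$. Suppose that $\mathcal M\in\mathcal P(\chi,1/\Theta)$, that $\|\mathcal M\|,\|c\|\le\Theta$, and that $\omega\in[1/\Theta,\Theta]^N$. Then NEWTON is well defined and takes $O(\chi\sqrt r\log\Theta)$ Newton steps. It returns $x\succ0$ with $\|R(x)\|\le1/\Theta$.*

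*Proof.* The number of steps is clear from the update of $t$. The function

$$F_t(x):=\frac{f(x)}t+h(x)=-\sum_j\Big(1+\frac{\omega_j}t\Big)\log\det x^{(j)}-\log\det\bar x$$

satisfies the assumptions of Lemma 2.2, and $R_t(x)=(\mathcal Mx-c)/t+\nabla F_t(x)$. Let $Q=\nabla^2F_t(x)$. Write $\|\cdot\|_{x,t}$ and $\|\cdot\|^*_{x,t}$ for the corresponding norms, and put $\delta(x,t):=\|R_t(x)\|^*_{x,t}$.

The operator $Q$ dominates both $P(x)^{-1}$ and $P(\bar x)^{-1}$, and $\nabla h(x)=\bar x^{-1}-x^{-1}$. Hence

$$\|\nabla h(x)\|^*_{x,t}\le2\sqrt r .\tag{5.1}$$

*Step 1: the inequality $\delta(x,t)\le1/(9\chi)$ is maintained.* At the start we have $\nabla h(x)=0$, $Q\succeq\Theta^{-8}I$ and $\|R(x)\|\le\Theta^6$. So $\delta\le\Theta^{-2}\le1/(9\chi)$.

Let $t_+=t/(1+\alpha)$. Then $R_{t_+}=(1+\alpha)R_t-\alpha\nabla h$, and $Q$ grows when $t$ decreases. By (5.1),

$$\delta(x,t_+)\le\frac{17}{16}\cdot\frac1{9\chi}+\frac1{8\chi}<\frac1{4\chi}.$$

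Now evaluate $Q$ at $(x,t_+)$. For any $d$, put $a=(Q+\mathcal M/t_+)d$ and choose $w\in[1,\chi]^N$ with $\langle Wd,\mathcal Md\rangle\ge0$. Since $W$ commutes with $Q$,

$$\langle Wd,Qd\rangle\le\langle Wd,a\rangle\le\langle Wd,Qd\rangle^{1/2}\langle Wa,Q^{-1}a\rangle^{1/2}.$$

Therefore $\|d\|_{x,t_+}\le\sqrt\chi\,\|a\|^*_{x,t_+}$. So the Newton system is nonsingular, and its solution satisfies $\|d\|_{x,t_+}\le1/(4\sqrt\chi)$. For this solution,

$$R_{t_+}(x+d)=\nabla F_{t_+}(x+d)-\nabla F_{t_+}(x)-Qd .$$

Lemma 2.2 shows that $x+d$ lies in the domain and that $\delta(x+d,t_+)\le1/(9\chi)$.

*Step 2: the final point is bounded.* At termination $t\le\Theta^{-20}$. Choose $w\in[1,\chi]^N$ with $\langle Wx,\mathcal Mx\rangle\ge\|x\|^2/\Theta$. Then

$$\begin{aligned}\langle Wx,tR_t(x)\rangle&=\langle Wx,\mathcal Mx-c\rangle-\sum_jw_j(\omega_j+t)r_j+t\langle Wx,\bar x^{-1}\rangle\\&\ge\frac{\|x\|^2}\Theta-\Theta^2\|x\|-2\Theta^3+t\langle x,\bar x^{-1}\rangle .\end{aligned}$$

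The elements $x$ and $\bar x$ share a Jordan frame, so

$$\|x\|_{x,t}^2=\sum_j\Big(1+\frac{\omega_j}t\Big)r_j+\sum_{i=1}^r\Big(\frac{\lambda_i(x)}{2\Theta^4-\lambda_i(x)}\Big)^2\le\frac{2\Theta^2}t+\langle x,\bar x^{-1}\rangle^2 .$$

By Step 1,

$$\langle Wx,tR_t(x)\rangle\le t\chi\,\delta(x,t)\|x\|_{x,t}\le1+t\langle x,\bar x^{-1}\rangle .$$

Together, the two estimates give $\|x\|^2\le\Theta^3\|x\|+3\Theta^4$. Hence $\|x\|\le2\Theta^3$, and in particular $\bar x\succeq e$.

*Step 3: the residual is small.* Let $\xi=1/\lambda_{\min}(x)$. Step 2 gives $t\|Q\|\le2\Theta(1+\xi)^2$. Since $R=t(R_t-\nabla h)$, it follows from (5.1) that

$$\|R(x)\|\le3\sqrt r\,t\,\|Q\|^{1/2}\le\Theta^{-8}(1+\xi).$$

On the other hand,

$$\xi/\Theta\le\|\nabla f(x)\|\le\|R(x)\|+3\Theta^4 .$$

Thus $\|R(x)\|\le\Theta^{-7}\|R(x)\|+4\Theta^{-3}$, and so $\|R(x)\|\le1/\Theta$. $\square$

### 5.2 Removing the correction

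**Lemma 5.2.** *Let $\Delta\ge\Gamma^{40}$ and $\|c\|\le\Delta$. Then SOLVE$_\ell(c,\Delta)$ returns $x\succ0$ with $\|G_\ell(x)-c\|\le1/\Delta$. For $\ell=0$ it takes $O(\sqrt r\log\Delta)$ Newton steps. For $\ell\ge1$ it calls SOLVE$_{\ell-1}$ at most $O(N^6\log\Delta)$ times.*

*Proof.* We use induction on $\ell$. For $\ell=0$, inequality (3.3) gives $W(\mathcal B+\beta\Pi)\in\mathcal P(1,\eta/4)$, and this map has norm at most $\Gamma^{40}$. So Lemma 5.1 applies with $\chi=1$ and $\Theta=\Gamma\Delta$. Since $R=W(G_0-c)$ and $W\succeq I$, the claim follows.

Let $\ell\ge1$. The case $U_\ell=\{0\}$ is immediate, so assume $U_\ell\ne\{0\}$. Using Lemma 3.5, define

$$x^*:=G_\ell^{-1}(c),\qquad y^*:=\beta\Pi_\ell x^* .$$

Since $\|G_\ell(e)\|\le\Delta$, inequality (3.5) gives $\|x^*\|\le3\Gamma^{12}\Delta$, and hence $\|y^*\|\le3\Gamma^{50}\Delta$. Let $B^*$ be the ball in $U_\ell$ with center $y^*$ and radius $1/(4\Delta)$. It lies in the initial ball, so it satisfies every cut with $g=y$. We show that it also satisfies the other cuts.

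Let $\|y\|\le\Gamma^{51}\Delta$. Then $\|c+y\|\le\Gamma^{52}\Delta$. By induction, the recursive call returns $x$ with

$$G_{\ell-1}(x)=c+y+a,\qquad \|a\|\le\frac1{\Gamma^{52}\Delta}.$$

For $g=y-\beta\Pi_\ell x$ we therefore have $G_\ell(x)-c=g+a$. If the procedure does not stop here, then $\|g\|\ge1/(2\Delta)\ge\|a\|$. Put $d=x-x^*$. By (3.5), $\|d\|\le2\Gamma^{12}\|g\|$.

The vector $g$ lies in the single block $\mathcal V_\ell$, so the unknown weights in (3.4) act on it as one positive scalar:

$$0\le\langle W'd,g+a\rangle\le w'_\ell\langle d,g\rangle+\Gamma\|d\|\,\|a\| .$$

Since $w'_\ell\ge1$, this yields $\beta\langle d,g\rangle\ge-2\|g\|/(\Gamma\Delta)$. Moreover, $y-y^*=g+\beta\Pi_\ell d$ and $g\in U_\ell$. Hence

$$\langle g,y-y^*\rangle=\|g\|^2+\beta\langle g,d\rangle\ge\|g\|\Big(\frac1{2\Delta}-\frac2{\Gamma\Delta}\Big)\ge\frac{\|g\|}{4\Delta}.$$

Thus $\langle g,y'-y\rangle\le0$ for all $y'\in B^*$. By Lemma 2.3 and $\dim U_\ell\le2N^3$, the procedure stops after $O(N^6\log\Delta)$ cuts. $\square$

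### 5.3 The effect of an outer iteration

**Lemma 5.3.** *Suppose that $\lambda_{\min}(v)\ge1/\Gamma$ and $\|v\|^2\le2r$. Let $z\succ0$ solve (4.2) with a residual of norm at most $\eta$. Then steps 3 and 4 of Figure 1 produce a strictly feasible pair. All eigenvalues of its scaled point $v_+$, taken with the parameter $\sigma\mu$, lie in $[1-\Gamma^{-2},1+\Gamma^{-2}]$.*

*Proof.* Write $G_m(z)=\mathcal Bv-v+a$, and put $y:=\sigma z^{-1}$ and $v':=v-a$. Then

$$y-v'=\mathcal B(z-v),\qquad v'\succeq\frac{e}{2\Gamma},\qquad \|v\|\,\|v'\|\le3r .$$

Choose $w\in\Omega$ with $\langle W(z-v),y-v'\rangle\ge0$. Expanding this inequality gives

$$\frac{\operatorname{tr}z+\operatorname{tr}y}{2\Gamma}\le\langle Wz,v'\rangle+\langle Wv,y\rangle\le\langle Wz,y\rangle+\langle Wv,v'\rangle\le4\Gamma r .$$

So $\|z\|,\|y\|\le8\Gamma^3\le\Gamma^4/2$. Because $y=\sigma z^{-1}$, it follows that $z,y\succeq\Gamma^{-5}e$.

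Let $\hat x:=v+d$ and $\hat s:=v+\bar{\mathcal A}d$, with $d$ from step 3. The new pair is $(\sqrt\mu\,D\hat x,\ \sqrt\mu\,D^{-1}\hat s)$. Since $\bar{\mathcal A}d=Y(z-v)$, we have

$$\hat s-y=a-\eta(z-v),\qquad \hat x-z=-\eta(\hat s-v).$$

The first identity gives $\|\hat s-y\|\le\eta(1+\|z\|+\|v\|)\le\Gamma^{-7}$. The second then gives $\|\hat x-z\|\le\eta(1+\|y\|+\|v\|)\le\Gamma^{-7}$. With $\tau=\Gamma^{-2}$, we obtain

$$(1-\tau)z\preceq\hat x\preceq(1+\tau)z,\qquad(1-\tau)y\preceq\hat s\preceq(1+\tau)y .$$

In particular, the new pair is strictly feasible. By Lemma 2.1(2),

$$(1-\tau)^2\sigma\hat x^{-1}\preceq\hat s\preceq(1+\tau)^2\sigma\hat x^{-1}.$$

By Lemma 2.1(1), these inequalities persist when $(\hat x,\hat s)$ is replaced by $(P(p)\hat x,P(p)^{-1}\hat s)$ for any $p\succ0$. Undoing the old scaling and applying the new one turns the pair into $(\sqrt\sigma\,v_+,\sqrt\sigma\,v_+)$. Hence

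$$(1-\tau)^2v_+^{-1}\preceq v_+\preceq(1+\tau)^2v_+^{-1},$$

which gives the stated eigenvalue bounds. $\square$

### 5.4 Iteration bounds

**Theorem 5.4.** *Let $\mathcal A$ have the Cartesian $P_*(\kappa)$-property with respect to $N$ blocks. Let $(x^0,s^0)$ be strictly feasible, let $0<\varepsilon\le r\mu^0$, and define $\Gamma$ and $m$ by (1.2). In exact arithmetic, the algorithm of Figure 1 returns a strictly feasible pair with $\langle x,s\rangle\le\varepsilon$. The nested variant uses*

$$O\Big((CN^7\log\Gamma)^m\sqrt r\,\log\frac{\Gamma r\mu^0}\varepsilon\Big)$$

*iterations, and the direct variant uses*

$$O\Big((1+\kappa)\sqrt r\,\log\frac{\Gamma r\mu^0}\varepsilon\Big)$$

*iterations. The constant $C$ and the implied constants are absolute.*

*Proof.* Initially $\|v\|^2=r$ and $\lambda_{\min}(v)\ge1/\Gamma$, so the assumptions on $v$ in Lemma 5.3 hold. Whenever they hold, $\|\mathcal Bv-v\|\le\Gamma^{40}$. Step 2 then solves (4.2) with residual at most $\Gamma^{-40}\le\eta$. This follows from Lemma 5.2 for the nested variant, and from Lemmas 3.1 and 5.1 for the direct variant. Lemma 5.3 shows that the assumptions on $v$ hold again afterwards. At termination,

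$$\langle x,s\rangle=\mu\|v\|^2\le2r\mu\le\varepsilon .$$

Consider one outer iteration of the nested variant. Every call of SOLVE has $\Delta\le\Gamma^{40+52m}$, so $\log\Delta=O(N\log\Gamma)$. By Lemma 5.2, each of the $m$ levels multiplies the number of calls by $O(N^7\log\Gamma)$. Each call at level $0$ takes $O(N\sqrt r\log\Gamma)$ Newton steps. Theorem 3.4 adds $O(N^3\log\Gamma)$ tests. Since $N\le2^{m+1}$, the total is

$$O\big((CN^7\log\Gamma)^m\sqrt r\log\Gamma\big)$$

for a suitable $C$. An outer iteration of the direct variant takes $O((1+\kappa)\sqrt r\log\Gamma)$ Newton steps.

There are $\lceil\log(2r\mu^0/\varepsilon)/\log\Gamma\rceil$ outer iterations. This number times $\log\Gamma$ is at most $\log(2\Gamma r\mu^0/\varepsilon)$, and both bounds follow. $\square$

**Corollary 5.5.** *Let $N\ge2$ be fixed and let $\varepsilon\le1$. From a strictly feasible, roughly centered start with $\mu^0=1$, the nested variant uses*

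$$O\Big(\sqrt r\,\log^{N-2}\!\big((2+\kappa)r\big)\,\log\frac{(2+\kappa)r}\varepsilon\Big)$$

*iterations.*

For $N=3$, the factor $(1+2\kappa)\log r$ in the large-update bound of (1.1) becomes $\log((2+\kappa)r)$, and $\kappa$ otherwise enters only the last logarithm. The number of blocks may also grow slowly. If $N=o(\log\Gamma/\log\log\Gamma)$, then $(CN^7\log\Gamma)^m=\Gamma^{o(1)}$.

## 6 Conclusions and Remarks

For any fixed number of blocks, the Cartesian $P_*(\kappa)$-SCLCP can be solved from a roughly centered interior point in a number of iterations polylogarithmic in $\kappa$. The dependence on the rank is $\sqrt r$ up to logarithms, and the dependence on $\log(1/\varepsilon)$ is linear.

*Starting points.* Let $\psi$ be the kernel function of [4], with parameters $p$ and $u\in(0,u^*)$, and put $c=4u/(3\pi(1+2u))$. For $t\le c/4$, Lemma 3.2 of [4] gives

$$\psi(t)\ge\frac1{32p}\int_t^{2t}\Big(\frac cx\Big)^{2p}dx\ge\frac{c^2}{128\,t}.$$

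So for fixed $u$, the starting condition $\operatorname{tr}\psi(v^0)=O(r)$ used there implies $1/\lambda_{\min}(v^0)=O(r)$.

*Other work.* Besides the counted iterations, an outer iteration needs one scaling, the ellipsoid updates, linear algebra to form $\mathcal B$ and the subspaces, and at most $N$ linear programs (3.2) in $N+1$ variables. For fixed $N$, these programs take $O(\log\Gamma)$ arithmetic operations [16]. The powers of $\Gamma$ were chosen for ease of verification. We make no claim about bit complexity or practical speed.

*Weights alone do not suffice.* Proposition 1.6 of [6] gives sufficient $3\times3$ matrices whose least handicap under row scaling is arbitrarily large. Let such a matrix act on one orthonormal coordinate from each of three blocks, and let the identity act on the remaining coordinates. This gives instances with $N=3$ and blocks of any size for which every weighting leaves a large handicap. Theorem 5.4 applies to them.

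*Many blocks.* Our bound is exponential in $N$. A bound polynomial in $N$, $r$ and $\log(2+\kappa)$ would include the open case of general sufficient LCPs [6, 15]. An intermediate question is whether the exponent of $\log\Gamma$ can be made independent of $N$, at the price of a factor that depends only on $N$.
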